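\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\epsilon}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Ring}{\mathcal{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An All-or-Nothing Transition in Mixture Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

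\begin{document}
\maketitle

\begin{abstract}
We study how well the means of a uniform mixture $\frac1k\sum_{j=1}^k\N(\mu_j,I_d)$ can be estimated when their separation $\Delta$ is below the critical value. Qiao, Guruganesh, Rawat, Dubey and Zaheer~\cite{QGR+22} located this value near $d/\sqrt{\log k}$ in low dimensions. Their lower bound rules out errors smaller than the critical separation. It leaves open whether a somewhat larger error can be achieved from $\poly(k)$ samples.

We show that it cannot, except on the line. For $2\le d\le\ln k$ and $\Delta=o(d/\sqrt{\log k})$, every error $\eps=o(\sqrt{\log k})$ requires super-polynomially many samples. This is optimal, since error $O(\sqrt{\log k})$ is achievable with no separation at all. The best achievable error therefore jumps from $1/\poly(k)$ to $\Theta(\sqrt{\log k})$ at the threshold. For $d=1$, in contrast, dividing the critical separation by $t$ leads to error only $\Theta(\log t/\sqrt{\log k})$.

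We also find the exact exponent. For fixed $d\ge2$, fixed $\eps$ and $\Delta=o(1/\log k)$, the smallest total variation distance between two mixtures whose means cannot be matched within $\eps$ is $\exp(-(2+o(1))\ln^2k/\eps^2)$, just as for $\Delta=0$. Our hard instances hide the transfer of a few means across a wide empty annulus by slightly changing the radii of concentric rings of other means.
\end{abstract}

\section{Introduction}
A uniform mixture of $k$ spherical Gaussians is a distribution $\frac1k\sum_{j=1}^k\N(\mu_j,I_d)$ over $\R^d$. We call it simply a \emph{mixture}. In parameter learning, we are given samples from a mixture and must output $k$ points that can be matched to $\mu_1,\ldots,\mu_k$ within distance $\eps$. The number of samples needed depends on the separation $\Delta$, a lower bound on the distance between any two means.

Regev and Vijayaraghavan~\cite{RV17} showed that the critical separation for polynomial sample complexity is $\sqrt{\log k}$ in high dimensions. For $d=O(\log k/\log\log k)$, Qiao, Guruganesh, Rawat, Dubey and Zaheer~\cite{QGR+22} showed that it is $d/\sqrt{\log k}$, up to a doubly logarithmic factor. For $\Delta=o(d/\sqrt{\log k})$, they constructed two mixtures at total variation (TV) distance $k^{-\omega(1)}$ whose means cannot be matched within $\Delta/2$.

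In low dimensions, the error that this rules out is tiny. In the plane it is $o(1/\sqrt{\log k})$, while every component has standard deviation $1$. Moreover, the two sets of means in~\cite{QGR+22} \emph{can} be matched within $2\Delta$. So one might hope to extend the positive results of~\cite{QGR+22} below the threshold by accepting a slightly larger error, or at least a constant one. In this paper, we determine how far such an extension can go. The answer is different on the line and in every higher dimension.

\subsection{Overview of Results}\label{sec:results}
We use the terminology of~\cite{QGR+22}. A mixture is \emph{$\Delta$-separated} if its means are at pairwise distance at least $\Delta$. We allow $\Delta=0$ and read $1/0$ as $\infty$. Two lists of $k$ points are \emph{$\eps$-close} if some bijection between them moves no point by more than $\eps$. To \emph{learn up to error $\eps$} is to output, with probability at least $2/3$, a list that is $\eps$-close to the means. Asymptotic notation refers to $k\to\infty$.

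Our main result raises the error in the lower bound of~\cite{QGR+22} from $\Delta/2$ to any $o(\sqrt{\log k})$, at the same separation.

\begin{theorem}[Lower bound]\label{thm:lower-informal}
Let $2\le d\le\ln k$, $\Delta=o(d/\sqrt{\log k})$ and $\eps=o(\sqrt{\log k})$. There are two $\Delta$-separated mixtures in $\R^d$ whose means are not $\eps$-close and whose TV distance is $k^{-\omega(1)}$.
\end{theorem}

See Theorem~\ref{thm:lower} for a non-asymptotic version. One can also force $k^{0.99}$ of the means to be misplaced (Remark~\ref{remark:many}). Neither the condition on $\Delta$ nor the condition on $\eps$ can be relaxed.

\begin{theorem}[All or nothing]\label{thm:dichotomy}
Let $2\le d\le\ln k$ and $\eps\ge k^{-O(1)}$. Then $\Delta$-separated mixtures in $\R^d$ can be learned up to error $\eps$ from $\poly(k)$ samples if and only if
\[
\min\left\{\frac d\Delta,\ \frac{\log k}{\eps}\right\}=O\left(\sqrt{\log k}\right).
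\]
\end{theorem}

To state finer bounds, let $\delta=\delta(k,d,\Delta,\eps)$ be the infimum of $\dTV(P,Q)$ over pairs of $\Delta$-separated mixtures in $\R^d$ whose means are not $\eps$-close. This quantity determines the sample complexity up to a polynomial and a factor of $2$ in $\eps$ (Lemma~\ref{lemma:samples}).

\begin{theorem}[The exponent]\label{thm:exponent}
Let $\eps\ge(\log k)^{-O(1)}$ and $0\le\Delta\le2\eps$.
\begin{itemize}
\item[(a)] If $2\le d=O(\log k/\log\log k)$, then
\[
\ln\frac k\delta=\Theta\left(\log k+\min\left\{\frac d\Delta,\frac{\log k}\eps\right\}^2\right).
\]
If moreover $d=o(\log k/\log\log k)$, $\eps=o(\sqrt{\log k})$ and $\Delta=o(d\eps/\log k)$, then
\[
\ln\frac1\delta=(2+o(1))\frac{\ln^2k}{\eps^2}.
\]
\item[(b)] If $d=1$ and $K\coloneqq\min\{k,2+\eps/\Delta\}$, then $\ln(k/\delta)=\Theta(\log k+\ln^2K/\eps^2)$. If moreover $K\to\infty$ and $(\ln K)/\eps=\omega(\sqrt{\log k})$, then $\ln(1/\delta)=(2+o(1))\ln^2K/\eps^2$.
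\end{itemize}
\end{theorem}

Part~(a) says that relaxing the error from $\Delta/2$ to $\Delta(\log k)/d$ changes the exponent by at most a constant factor. For much larger errors, the separation does not even affect the leading constant. As an example, take $\Delta=1/\ln^2k$ and $\eps=1$. On the line, $\poly(k)$ samples suffice. In the plane, $\delta=k^{-(2+o(1))\ln k}$. Table~\ref{table:error} summarizes the polynomial regime.

\begin{table}[h]
\renewcommand{\arraystretch}{1.5}
\centering
\begin{tabular}{|c|c|c|}
\hline
Separation & $d=1$ & $2\le d\le\ln k$\\\hline
$\Delta=\Omega(d/\sqrt{\log k})$ & any $1/\poly(k)$ & any $1/\poly(k)$\\\hline
$\Delta=d/(t\sqrt{\log k})$, with $t\to\infty$ and $t\le k$ & $\Theta(\log t/\sqrt{\log k})$ & $\Theta(\sqrt{\log k})$\\\hline
$\Delta=0$ & $\Theta(\sqrt{\log k})$ & $\Theta(\sqrt{\log k})$\\\hline
\end{tabular}
\caption{The smallest error achievable from $\poly(k)$ samples.}
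\label{table:error}
\end{table}

The algorithm of~\cite{QGR+22} reduces learning to a testing problem: given $\mu^*$, decide whether the nearest mean is within $\eps/2$ of $\mu^*$ or at least $\eps$ away. When $\eps$ exceeds $\Delta$, testing can be much easier than learning.

\begin{theorem}[Testing remains easy]\label{thm:testing}
The set of means of a $\Delta$-separated mixture can be estimated within Hausdorff distance $\eps$, and the testing problem can be solved, from
$\poly(k)\cdot\exp(O(d+d^2\ln^2(2+\eps/\Delta)/\eps^2))$ samples.
\end{theorem}

In the planar example above, this bound is $\poly(k)$. So polynomially many samples reveal which regions contain means, but not how many means each region contains.

\paragraph{Limitations of our work.} Our upper bounds serve to show that the lower bounds are tight. They concern samples only, and we make no claim about running time. The constant $2$ in Theorem~\ref{thm:exponent} is exact for $\delta$, whereas the exponent of the sample complexity is determined up to a constant factor. The threshold in $\Delta$ is also located only up to a constant factor.

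\subsection{Proof Overview}
Convolution with a Gaussian damps frequency $M$ by $e^{-M^2/2}$. So we look for two point sets that nearly agree at all frequencies below $M$. If no mean of either set lies in a ``moat'' of width $2a$, and the sets have different numbers of means on one side of it, then every matching moves some mean by $2a$.

\paragraph{Moving a fraction of a mean.} Consider points on the line with spacing about $\pi/M$, outside the moat $(-a,a)$. Move a mass of $1/n$ from $-a$ to $a$. We can cancel the effect on low frequencies by perturbing the other points. This amounts to interpolating into the moat, which amplifies the perturbation by about $e^{Ma}$. The points therefore stay separated as long as $a$ is slightly below $(\ln n)/M$. The equations for the perturbed points are nonlinear, but they have an explicit solution: the zeros of a rational approximation to $(\frac{z+a}{z-a})^{1/n}$.

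\paragraph{Moving a whole mean.} All weights must be equal, so we need $n$ copies of this construction. On the line, the copies have to be interleaved. The separation drops to about $1/(nM)$, and the moat has width about $\log(1/(M\Delta))/M$. In the plane, the copies can sit side by side along a circular moat. Each point on the line becomes a ring of means, and the separation is about $1/M$ \emph{regardless of $n$}. We can then take $n$ almost as large as $k$, and the moat has width almost $2(\ln k)/M$.

\paragraph{Higher dimensions.} To reach separation $d/M$, we replace each circle by a torus of dimension $\lfloor d/2\rfloor$ and place the means on a coset of a random finite subgroup. Neighboring tori use different cosets.

\paragraph{Upper bound.} If two lists are not $\eps$-close, Hall's theorem gives a region that contains too many means of one list. We count these means by smoothing the indicator of the region with a band-limited kernel. In general the kernel must leak less than $1/k$ of its mass, which costs bandwidth $2(\ln k)/\eps$. On the line, only about $\eps/\Delta$ means lie near the boundary of the region, so more leakage is affordable.

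\subsection{Related Work}
\paragraph{Lower bounds.} The closest result is~\cite[Theorem 1.2]{QGR+22}, which builds on the moment matching arguments of~\cite{MV10,HP15,RV17}. It perturbs one separated set in two opposite directions, so the resulting error is of the order of the separation. Theorem~\ref{thm:lower-informal} gains a factor of order $(\log k)/d$ over the largest error obtainable from that result. For $d=\Omega(\log k)$, the lower bound of~\cite{RV17} already reaches the scale $\sqrt{\log k}$. Hundrieser, Manole, Litskevich and Munk~\cite{HMLM25} found minimax rates for uniform mixtures without separation. They fix $k$ and let the sample size grow, while we are concerned with the dependence on $k$. Kalavasis, Kothari, Li and Zampetakis~\cite{KKLZ26} showed that the separation barrier disappears for components with slowly decaying characteristic functions, a class that excludes Gaussians.

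\paragraph{Super-resolution and smoothing inequalities.} It is known that frequencies up to $O(d/\Delta)$ stably determine $\Delta$-separated sources; see~\cite{Moi15} for $d=1$ and~\cite{HK23} in general. The first row of Table~\ref{table:error} is a Gaussian version of this fact, and we include a proof only for completeness. Smoothing inequalities for the $\infty$-Wasserstein distance appear in~\cite{SW21,BC25}, and \cite{SW21} uses the formulation through Hall's theorem. Chen et al.~\cite{CDH+25} recover the masses of balls without separation, with a bandwidth logarithmic in the inverse accuracy. Our upper bounds use the same mollifier method. That paper also separates local from global recovery, using diffuse measures in high dimensions. Our gap between testing and learning occurs for separated, equally weighted points in the plane.

\paragraph{Tools.} The amplification $e^{Ma}$ is dual to the error of approximating the sign function outside $(-a,a)$ by band-limited functions~\cite{EY07}. Hiding a small mass through the growth of Chebyshev-type polynomials is familiar from support size estimation~\cite{WY19}. Such arguments produce free weights, and our task is to obtain equal weights and separation together. The passage between additive and multiplicative representations in Section~\ref{sec:transfer} is an instance of the Markov--Krein correspondence~\cite{Ker98}. Our subgroups are lattice rules, chosen by Korobov's averaging argument~\cite{SJ94}. Our kernel is a variant of the classical Dolph--Chebyshev and Kaiser windows.

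\subsection{Organization of the Paper}
Section~\ref{sec:reduction} states the formal lower bounds and derives them from a technical theorem on moving a fraction of a mean. Section~\ref{sec:transfer} proves that theorem. Auxiliary lemmas and polynomial estimates are deferred to Appendices~\ref{sec:aux} and~\ref{sec:deferred}. Appendix~\ref{sec:upper} proves the upper bounds, and Appendix~\ref{sec:final} deduces the theorems of Section~\ref{sec:results}.

\section{From Fractional to Whole Means}\label{sec:reduction}
The following are our formal lower bounds.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1/10]$ there is a constant $C$ such that the following holds. If $k\ge C$, $2\le d\le\ln k$, $M\ge\sqrt{C\ln k}$ and $(CM^2/d)^d\le k^\eta$, then
\[
\delta\left(k,\ d,\ \frac d{CM},\ \frac{2(1-2\eta)\ln k}M\right)\le e^{-M^2/2}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower-line}
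For every $\eta\in(0,1/10]$ there is a constant $C\ge3$ such that the following holds. If $n\ge C$ is an integer, $M\ge\sqrt{C\ln n}$ and $k\ge CnM^2$, then
\[
\delta\left(k,\ 1,\ \frac1{CnM},\ \frac{2(1-\eta)\ln n}M\right)\le e^{-M^2/2}.
\]
\end{theorem}

For $\zeta\in\CC^d$, let $\phi_\zeta(x)\coloneqq(2\pi)^{-d/2}\exp(-\frac12\sum_i(x_i-\zeta_i)^2)$. For real $\zeta$, this is the density of $\N(\zeta,I_d)$. In general $|\phi_\zeta|=e^{\|\Im\zeta\|_2^2/2}\phi_{\Re\zeta}$. Hence
\begin{equation}\label{eq:complex}
\|\phi_\zeta\|_1=e^{\|\Im\zeta\|_2^2/2},
\qquad\text{and for $d=1$,}\qquad
\|\partial_\zeta\phi_\zeta\|_1\le(1+|\Im\zeta|)e^{(\Im\zeta)^2/2}.
\end{equation}

Both lower bounds follow from a one-dimensional statement, proved in Section~\ref{sec:transfer}. The shift parameter $s$ is needed only for Theorem~\ref{thm:lower-line}.

\begin{theorem}\label{thm:transfer}
For every $\eta\in(0,1/10]$ there is $C_0\ge3$ such that the following holds for all integers $n\ge C_0$ and all $M\ge\sqrt{C_0\ln n}$. There are numbers $a>(1-\eta)(\ln n)/M$ and $g\ge1/(C_0M)$, points $u_1<\cdots<u_L$ with $L\le C_0M^2$, and functions $v_1,\ldots,v_L:[0,g]\to\R$, such that for all $j$ and $0\le s\le s'\le g$:
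\begin{itemize}
\item[(i)] $u_{j+1}-u_j\ge4g$, \ $|v_j(s)-u_j-s|\le g$, \ and \ $v_j(s')-v_j(s)\ge(s'-s)/2$.
\item[(ii)] Both $u_j+s$ and $v_j(s)$ have the sign of $u_j$, and absolute value in $[a+\frac{\ln n}{C_0M},\,C_0M]$.
\item[(iii)] $\displaystyle\Big\|\sum_{j=1}^L\big(\phi_{v_j(s)}-\phi_{u_j+s}\big)+\frac1n\big(\phi_a-\phi_{-a}\big)\Big\|_1\le e^{-M^2/2}$.
\end{itemize}
\end{theorem}

\subsection{Interleaving on the Line}
\begin{proof}[Proof of Theorem~\ref{thm:lower-line}]
Apply Theorem~\ref{thm:transfer} and let $s_l=lg/n$ for $0\le l<n$. The means of $P$ are $-a$ and all the points $u_j+s_l$. The means of $Q$ are $a$ and all the points $v_j(s_l)$. Each list has $nL+1\le k$ points. We fill both up to $k$ with the same widely spaced points far to the right.

By (i), two points of a list with the same index $j$ are at least $g/(2n)$ apart. All points with index $j$ lie in $[u_j-g,u_j+2g]$, so points with different indices are at least $g$ apart. Together with (ii), this gives separation $1/(2C_0nM)$.

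By (ii), no mean lies in $(-a,a)$, and $P$ has one more negative mean than $Q$. So every bijection moves some mean by at least $2a>2(1-\eta)(\ln n)/M$. Finally, summing (iii) over $s=s_l$ gives $k\|P-Q\|_1\le ne^{-M^2/2}$.
\end{proof}

\subsection{Rings in Two or More Dimensions}
Let $m\coloneqq\lfloor d/2\rfloor$, and give $\TT^m\coloneqq(\R/2\pi\Z)^m$ the Euclidean quotient metric. For a finite subgroup $G\subset\TT^m$, let $G^\perp\coloneqq\{\xi\in\Z^m:e^{i\xi^\top\omega}=1\text{ for all }\omega\in G\}$. The next lemma is proved in Appendix~\ref{sec:aux}.

\begin{lemma}\label{lemma:group}
Let $m\ge1$ and $T\ge10m$ be integers, and let $\sigma\coloneqq m^{3/2}/(1000T)$. There is a subgroup $G\subset\TT^m$ of order $p\le(44T/m)^m$ such that:
\begin{itemize}
\item Every nonzero $\xi\in G^\perp$ has $\|\xi\|_1>T$.
\item $G$ has $m$ distinct cosets $S_0,\ldots,S_{m-1}$ whose union is $\sigma$-separated.
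\end{itemize}
\end{lemma}

Suppose that $M^2\ge2m$ and $n\ge3$, and apply the lemma with $T=\lceil10M^2\rceil\le11M^2$. Let $r\coloneqq M/\sqrt m$ and $\ee(\alpha)\coloneqq(\cos\alpha,\sin\alpha)$. For $t\in\R$ and $\omega\in\TT^m$, define
\[
\Psi_t(\omega)\coloneqq\big((nM+t)\,\ee(\omega_1),\ r\,\ee(\omega_2),\ \ldots,\ r\,\ee(\omega_m)\big)\in\R^d,
\]
with a final coordinate $0$ if $d$ is odd. For $|t|\le nM/4$, $\ell\in\{n,n+1\}$ and $S\in\{S_0,\ldots,S_{m-1}\}$, define the \emph{ring}
\[
\Ring(t,\ell,S)\coloneqq\{\Psi_t(\omega):(\ell\omega_1,\omega_2,\ldots,\omega_m)\in S\}.
\]
It has $\ell p$ points. For $d=2$, it is a regular polygon of radius $nM+t$. We show that rings are separated, and that after Gaussian smoothing they are close to
\[
\Phi_t\coloneqq\E_{\omega}\left[\phi_{\Psi_t(\omega)}\right],\qquad\omega\text{ uniform on }\TT^m.
\]

\begin{lemma}\label{lemma:ring-sep}
Two distinct points of a ring are at least $m/(40000M)$ apart. The same holds for a point of $\Ring(t,\ell,S)$ and a point of $\Ring(t',\ell,S')$ whenever $S\ne S'$.
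\end{lemma}
\begin{proof}
Let the points be $\Psi_t(\omega)$ and $\Psi_{t'}(\omega')$, and represent $\omega-\omega'\ne0$ by $\alpha\in[-\pi,\pi]^m$. Two planar vectors of length at least $R$ at an angle $\psi\in[0,\pi]$ are at least $2R\psi/\pi$ apart. Both $nM+t$ and $nM+t'$ are at least $\ell M/2$. So the distance between our points is at least
\[
\frac1\pi\|(M\ell\alpha_1,\ r\alpha_2,\ \ldots,\ r\alpha_m)\|_2.
\]
The vector $(\ell\alpha_1,\alpha_2,\ldots,\alpha_m)$ represents the difference of two elements of $\bigcup_iS_i$. If these elements are distinct, then the distance is at least $r\sigma/\pi\ge m/(40000M)$, because $M\ge r$. If they are equal, then $|\ell\alpha_1|\ge2\pi$, and the distance is at least $2M\ge m/M$.
\end{proof}

\begin{lemma}\label{lemma:ring-smooth}
Every ring satisfies $\big\|\frac1{\ell p}\sum_{\mu\in\Ring(t,\ell,S)}\phi_\mu-\Phi_t\big\|_1\le e^{-2M^2}$.
\end{lemma}
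\begin{proof}
Expand $\omega\mapsto\phi_{\Psi_t(\omega)}$ in a Fourier series with coefficients in $L^1(\R^d)$. Let $c_\xi$ be the coefficient at frequency $(\ell\xi_1,\xi_2,\ldots,\xi_m)$. Then $c_0=\Phi_t$. Averaging over the ring removes all terms except the $c_\xi$ with $\xi\in G^\perp$. So the quantity in the lemma is at most $\sum_{\xi\in G^\perp\setminus\{0\}}\|c_\xi\|_1$.

The function is entire and periodic in $\omega$. We may therefore shift the integral that defines $c_\xi$ to $\Im\omega=-(\sgn(\xi_1)/\ell,\sgn\xi_2,\ldots,\sgn\xi_m)$, where the character has modulus $e^{-\|\xi\|_1}$. Since $\|\Im\ee(\alpha+iy)\|_2=|\sinh y|$, on the shifted contour we have
\[
\|\Im\Psi_t(\omega)\|_2^2\le\left(\tfrac54nM\sinh\tfrac1\ell\right)^2+mr^2\sinh^21\le\left(\tfrac{25}{16}+1\right)M^2\sinh^21\le4M^2.
\]
By~\eqref{eq:complex}, $\|c_\xi\|_1\le e^{2M^2-\|\xi\|_1}$. Every nonzero $\xi\in G^\perp$ has $\|\xi\|_1>10M^2$, so the sum is at most
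\[
e^{-3M^2}\sum_{\xi\in\Z^m}e^{-\|\xi\|_1/2}\le e^{-3M^2}\cdot5^m\le e^{-2M^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Theorem~\ref{thm:transfer} with $n=\lceil k^{1-\eta}\rceil$, and write $v_j=v_j(0)$. For large $C$ we have $M^2\ge2m$ and $C_0M\le nM/4$, so the following rings are defined. The means of the two mixtures are
\begin{align*}
P:&\quad\Ring(-a,n+1,S_0)\ \cup\ \Ring(a,n,S_0)\ \cup\ \bigcup_{j=1}^L\Ring(u_j,n,S_{j\bmod m}),\\
Q:&\quad\Ring(-a,n,S_0)\ \cup\ \Ring(a,n+1,S_0)\ \cup\ \bigcup_{j=1}^L\Ring(v_j,n,S_{j\bmod m}).
\end{align*}
By the \emph{radius} of a point we mean the norm of its first two coordinates. This is a $1$-Lipschitz function.

\paragraph{Number of means.} Each list has $k_0=p(n(L+2)+1)$ points. We have $p\le(484M^2/m)^m$ and $n(L+2)+1\le C_1M^2k^{1-\eta}$ for some $C_1=C_1(\eta)\ge484$. Also $C_1M^2\le(C_1M^2/m)^m$, since $y^{m-1}\ge m$ for $y\ge2$. Using $d/3\le m\le d/2$, we get
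\[
k_0\le k^{1-\eta}(C_1M^2/m)^{2m}\le k^{1-\eta}(3C_1M^2/d)^d\le k.
\]
We fill both lists up to $k$ with the same widely spaced points of very large radius.

\paragraph{Separation.} Lemma~\ref{lemma:ring-sep} covers two points of one ring. It also covers rings with indices $0<|j-j'|<m$, since these use different cosets. If $|j-j'|\ge m$, then by (i) the radii differ by at least $4gm-2g\ge2m/(C_0M)$. By (ii), the radii of the rings at $\pm a$ differ from all other radii by at least $(\ln n)/(C_0M)$, and they differ from each other by $2a\ge(\ln n)/M$. Since $m\ge d/3$ and $\ln n\ge d/2$, both mixtures are $d/(CM)$-separated.

\paragraph{Distance between the means.} No mean has radius in $(nM-a,nM+a)$. By (ii), $P$ has exactly $p$ more means of radius at most $nM-a$ than $Q$ has. So every bijection moves some mean by at least $2a>2(1-2\eta)(\ln k)/M$.

\paragraph{TV distance.} Consider the following random map from $\R$ to $\R^d$. Given $x$, draw a uniform $\omega\in\TT^m$ and a standard Gaussian vector $Z$ on the hyperplane orthogonal to $(\ee(\omega_1),0,\ldots,0)$. Output $\Psi_x(\omega)+Z$. Since $\Psi_x(\omega)=\Psi_t(\omega)+(x-t)(\ee(\omega_1),0,\ldots,0)$, this map sends $\N(t,1)$ to $\Phi_t$ for every $t$. A random map does not increase the total variation norm of a signed measure. So (iii) gives
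\[
\Big\|\sum_{j=1}^L(\Phi_{v_j}-\Phi_{u_j})+\frac1n(\Phi_a-\Phi_{-a})\Big\|_1\le e^{-M^2/2}.
\]
Applying Lemma~\ref{lemma:ring-smooth} to every ring, we obtain $k\|P-Q\|_1\le np\,e^{-M^2/2}+2k_0e^{-2M^2}$. Thus $\dTV(P,Q)\le\frac12e^{-M^2/2}+e^{-2M^2}\le e^{-M^2/2}$.
\end{proof}

\section{Move a Fraction of a Mean using Interpolation}\label{sec:transfer}
We now prove Theorem~\ref{thm:transfer}. We measure length in units of $h$, which is roughly the spacing of the points far from the moat. Set
\begin{gather*}
\theta\coloneqq\frac\eta4,\qquad h\coloneqq\frac\pi{(1+\theta)M},\qquad Y\coloneqq\frac Mh=\frac{(1+\theta)M^2}\pi,\qquad N\coloneqq\lceil Y/\theta\rceil,\\
b\coloneqq\frac{(1-2\theta)\ln n}\pi,\qquad\beta\coloneqq(1-\theta)b,\qquad J\coloneqq\lceil\theta b\rceil.
\end{gather*}
By choosing $C_0$ large, we may assume that $b$ and $Y/b$ exceed any given function of $\theta$. In particular, $\beta\le b-2$ and $J\le b\le N$. Define
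\[
t_j\coloneqq j\cdot\max\{j,J\},\qquad x_j\coloneqq\sqrt{b^2+t_j}\quad(0\le j\le N),\qquad q(z)\coloneqq\prod_{j=0}^N\left(1-\frac{z^2}{x_j^2}\right).
\]
Let $X\coloneqq\{\pm x_0,\ldots,\pm x_N\}$ be the set of \emph{nodes}. The simpler choice $t_j=j^2$ would give the zeros of $\sin(\pi\sqrt{z^2-b^2})$, but these crowd together at the edge of the moat. Our choice spreads out the first $J$ of them.

Let $\Gamma$ be the positively oriented curve of points at distance exactly $Y$ from the segment $[-x_N,x_N]$. We prove the following estimates in Appendix~\ref{sec:deferred}.

\begin{claim}\label{claim:q}
The nodes and the polynomial $q$ satisfy:
\begin{itemize}
\item[(a)] $X$ is $(\theta/4)$-separated, $j<x_j\le j+2b$, and $\sum_{x\in X}x^{-2}\le4$.
\item[(b)] $|q|\le1$ on $[-b,b]$. Also, $|q(\zeta)|\le e^2$ whenever $|\Re\zeta|\le b-1$ and $|\Im\zeta|\le1$.
\item[(c)] $|q'(x)|\ge e^{-3}b^{-2}n^{\theta-1}|x|$ for all $x\in X$.
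\item[(d)] $|q(z)|\ge e^{(1+\theta/4)M^2}$ for all $z\in\Gamma$.
\end{itemize}
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $w(z)\coloneqq(\frac{z+\beta}{z-\beta})^{1/n}$ on $\CC\setminus[-\beta,\beta]$, with $w(\infty)=1$. Cauchy's formula, with the contour collapsed onto the cut, gives
\[
w(z)=1+\int_{-\beta}^\beta\frac{\lambda(t)}{z-t}\,\mathrm dt,\qquad\lambda(t)\coloneqq\frac{\sin(\pi/n)}\pi\left(\frac{\beta+t}{\beta-t}\right)^{1/n}\ge0.
\]
Comparing the coefficients of $1/z$ shows that $\int\lambda=2\beta/n$.

\paragraph{A rational approximation.} For $x\in X$, let $\ell_x(\zeta)\coloneqq\frac{q(\zeta)}{q'(x)(\zeta-x)}$ be the Lagrange basis polynomial. For complex $s$ with $|s|<1$, define
\[
r_x(s)\coloneqq\int_{-\beta}^\beta\ell_x(t-s)\lambda(t)\,\mathrm dt,\qquad R_s(z)\coloneqq1+\sum_{x\in X}\frac{r_x(s)}{z-x}.
\]
Partial fractions in $z$ give $\frac{q(\zeta)}{q(z)(z-\zeta)}=\frac1{z-\zeta}-\sum_x\frac{\ell_x(\zeta)}{z-x}$. Setting $\zeta=t-s$ and integrating against $\lambda$, we get
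\begin{equation}\label{eq:remainder}
w(z+s)-R_s(z)=\frac1{q(z)}\int_{-\beta}^\beta\frac{q(t-s)}{z-(t-s)}\lambda(t)\,\mathrm dt.
\end{equation}

\paragraph{Locating the zeros.} The point $\zeta=t-s$ has $|\Re\zeta|\le b-1$ and $|\Im\zeta|\le1$. Hence $|\zeta-x|\ge|x|-b+1\ge|x|/b$ for $x\in X$. Claim~\ref{claim:q} then gives $|\ell_x(\zeta)|\le e^5b^3n^{1-\theta}/x^2$, and
\[
\sum_{x\in X}|r_x(s)|\le8e^5b^4n^{-\theta}<\frac\theta{16}.
\]
The last step holds for large $n$, since $b\le\ln n$.

The discs of radius $\theta/16$ around the nodes are disjoint, and $|R_s-1|<1$ on their boundaries. By Rouch\'e's theorem, the polynomial $qR_s$ has exactly one zero $y_x(s)$ in the disc around $x$. It has the same degree and leading coefficient as $q$, so
\begin{equation}\label{eq:product}
R_s(z)=\prod_{x\in X}\frac{z-y_x(s)}{z-x},\qquad|y_x(s)-x|<\frac\theta{16}.
\end{equation}
For real $s$, the polynomial has real coefficients, so uniqueness forces $y_x(s)$ to be real. The zero $y_x(s)$ is simple, so it is holomorphic in $s$. Cauchy's estimate gives $|y_x'(s)|\le\theta/8$ for $|s|\le1/2$.

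\paragraph{Choice of points.} Set $a\coloneqq h\beta$ and $g\coloneqq h\theta/16$. Let $u_1<\cdots<u_L$ be the points $hx$ with $x\in X$, so that $L=2N+2=O_\theta(M^2)$. If $u_j=hx$, set
\[
v_j(hs)\coloneqq h(y_x(s)+s),\qquad0\le s\le\theta/16.
\]
Then $a=\frac{(1-\theta)(1-2\theta)}{1+\theta}\cdot\frac{\ln n}M>(1-\eta)\frac{\ln n}M$. Property~(i) follows from Claim~\ref{claim:q}(a), from~\eqref{eq:product}, and from the bound on $y_x'$.

The points in (ii) are within $2g$ of $u_j$, and $hb\le|u_j|\le h(N+2b)=O_\theta(M)$. Since $hb-2g-a=h\theta(b-1/8)=\Omega_\theta((\ln n)/M)$, property~(ii) follows.

\paragraph{The smoothed difference.} Fix $s\in[0,\theta/16]$, and let $F(z)\coloneqq R_s(z)/w(z+s)$. For $z\in\Gamma$ and $|t|\le\beta$, we have $|z-(t-s)|\ge Y$ and $|q(t-s)|\le1$. Also $Y^{-1}\int\lambda\le1/2$. So $|w(z+s)|\ge1/2$, and~\eqref{eq:remainder} gives $|F(z)-1|\le1/|q(z)|$. By Claim~\ref{claim:q}(d), the principal logarithm of $F$ is defined near $\Gamma$, and
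\[
|\log F(z)|\le2e^{-(1+\theta/4)M^2}\qquad(z\in\Gamma).
\]
By~\eqref{eq:product},
\[
\frac{F'(z)}{F(z)}=\sum_{x\in X}\left(\frac1{z-y_x(s)}-\frac1{z-x}\right)+\frac1n\left(\frac1{z+s-\beta}-\frac1{z+s+\beta}\right).
\]
All of these poles lie inside $\Gamma$. By the residue theorem and integration by parts, the function in (iii), at shift $hs$, equals
\[
\frac1{2\pi i}\oint_\Gamma\phi_{h(z+s)}\frac{F'(z)}{F(z)}\,\mathrm dz=-\frac h{2\pi i}\oint_\Gamma\left.\partial_\zeta\phi_\zeta\right|_{\zeta=h(z+s)}\log F(z)\,\mathrm dz.
\]
On $\Gamma$ we have $|\Im\zeta|\le hY=M$, and $h$ times the length of $\Gamma$ is $O_\theta(M)$. By~\eqref{eq:complex}, the $L^1$ norm is at most
\[
O_\theta(M)\cdot(1+M)e^{M^2/2}\cdot e^{-(1+\theta/4)M^2}\le e^{-M^2/2}
\]
once $C_0$ is large. This proves (iii).
\end{proof}

\appendix

\section{Auxiliary Lemmas}\label{sec:aux}
We use the following theorem of~\cite{ABH+20}: from $\tilde O(kd^2/\gamma^2)$ samples of any mixture of $k$ Gaussians in $\R^d$, one can output a distribution within TV distance $\gamma$ of it, with probability at least $2/3$.

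\begin{lemma}\label{lemma:samples}
Learning $\Delta$-separated mixtures up to error $\eps$ requires at least $1/(3\delta(k,d,\Delta,2\eps))$ samples. It can be done with $\tilde O(kd^2/\delta(k,d,\Delta,\eps)^2)$ samples.
\end{lemma}
\begin{proof}
If the means of $P$ and $Q$ are not $2\eps$-close, no output is correct for both. A learner that uses $n$ samples therefore forces $1/3\le\dTV(P^{\otimes n},Q^{\otimes n})\le n\,\dTV(P,Q)$.

For the upper bound, estimate the distribution within $\gamma=\delta(k,d,\Delta,\eps)/3$. Output the means of any $\Delta$-separated mixture within $\gamma$ of the estimate. When the estimate is accurate, such a mixture exists and is within $2\gamma<\delta$ of the true one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:group}]
The number of $\xi\in\Z^m$ with $\|\xi\|_1\le T$ is at least $2T+1$ and at most $2^m\binom{T+m}m\le A\coloneqq(4eT/m)^m$. Choose a prime $p\in(2A,4A]$. Then $T<p\le(44T/m)^m$. Draw $\gamma$ uniformly from $\mathbb F_p^m\setminus\{0\}$, and let $G\coloneqq\{2\pi j\gamma/p:0\le j<p\}$.

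A nonzero $\xi$ with $\|\xi\|_1\le T$ is nonzero modulo $p$, so it lies in $G^\perp$ with probability at most $1/p$. Thus the first property fails with probability less than $1/2$. If $m=1$, then $G$ has spacing $2\pi/p>\sigma$ and we are done.

Let $m\ge2$. A ball of radius $\rho$ in $\R^m$ has volume at most $(5\rho/\sqrt m)^m$. By placing a unit cube around each integer point, we see that the ball of radius $p\sigma/(2\pi)$ around the origin contains at most $(p\sigma/\sqrt m+3)^m$ integer points, including the origin. For $0<j<p$, the vector $j\gamma$ is uniform on $\mathbb F_p^m\setminus\{0\}$. So $G$ fails to be $\sigma$-separated with probability at most
\[
p\left(\frac\sigma{\sqrt m}+\frac3p\right)^m\le\left(0.044+\frac{132T}{mp}\right)^m<\frac12.
\]
Here we used $p>2(4eT/m)^2$ and $T\ge10m$. Hence some $G$ is $\sigma$-separated and has the first property.

The $\sigma$-neighborhood of a coset covers at most a fraction $p(\sigma/\sqrt m)^m\le0.044^m<1/m$ of the torus. This neighborhood is invariant under $G$. We can therefore choose $m$ cosets one at a time, each outside the neighborhoods of the earlier ones.
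\end{proof}

\section{Deferred Proofs from Section~\ref{sec:transfer}}\label{sec:deferred}
\begin{proof}[Proof of Claim~\ref{claim:q}]
We use the product formula $\prod_{j\ge1}(1+y^2/j^2)=\sinh(\pi y)/(\pi y)$.

\paragraph{Part (a).} We have $j<x_j\le b+\max\{j,J\}\le j+2b$. Hence $\sum_{x\in X}x^{-2}\le2(b^{-2}+\pi^2/6)\le4$. Next, $x_{j+1}-x_j=(t_{j+1}-t_j)/(x_j+x_{j+1})$. For $j<J$, this is at least $J/(4b)\ge\theta/4$. For $j\ge J$, it is at least $\frac{2j+1}{2b+2j+1}\ge\frac J{b+J}\ge\theta/2$. The middle gap has length $2b$.

\paragraph{Part (b).} On $[-b,b]$, every factor of $q$ lies in $[0,1]$. Let $\zeta=t+iy$ with $|t|\le b-1$ and $|y|\le1$. For $x\ge b$,
\[
|x^2-\zeta^2|^2=(x^2+y^2)^2-t^2(2x^2-2y^2-t^2)\le(x^2+1)^2.
\]
So $|q(\zeta)|\le\prod_j(1+x_j^{-2})\le e^2$.

\paragraph{Part (c).} Let $D\coloneqq\prod_{j=0}^Nx_j^2$. For $1\le j\le J$ we have $x_j^2\le2b^2$, and for $j>J$ we have $x_j^2=b^2+j^2$. Thus
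\begin{equation}\label{eq:D}
D\le b^2\,2^J\prod_{j=1}^N(b^2+j^2)\le b^2e^{J+\pi b}(N!)^2.
\end{equation}
We have $|q'(\pm x_j)|=2x_jD^{-1}\prod_{i\ne j}|t_i-t_j|$, where $i$ ranges over $\{0,\ldots,N\}$. We compare this product with $\prod_{i\ne j}|i^2-j^2|$. The latter equals $(N!)^2$ for $j=0$, and $(N-j)!(N+j)!/2\ge(N!)^2/2$ for $j\ge1$.

Let $\rho_{ij}=\rho_{ji}\coloneqq|t_i-t_j|/|i^2-j^2|$. If $i,j\ge J$, then $\rho_{ij}=1$. If $i,j\le J$, then $\rho_{ij}=J/(i+j)\ge1/2$. If $j<J<i$, then
\[
1-\rho_{ij}=\frac{j(J-j)}{i^2-j^2}\le\frac j{J+j}\le\frac12,
\]
and for $i>2J$ this quantity is also at most $J^2/(3i^2)$. So for $j\ge J$ we get $\prod_{i\ne j}\rho_{ij}\ge2^{-J}$. For $j<J$ we get
\[
\prod_{i\ne j}\rho_{ij}\ge2^{-2J}\exp\Big(-\sum_{i>2J}\frac{2J^2}{3i^2}\Big)\ge2^{-2J}e^{-J/3}\ge e^{-2J}.
\]
Together with~\eqref{eq:D}, this gives $|q'(\pm x_j)|\ge x_jb^{-2}e^{-\pi b-3J}$. Finally,
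\[
\pi b+3J\le(1+\theta)\pi b+3\le(1-\theta)\ln n+3.
\]

\paragraph{Part (d).} Given $z\in\Gamma$, obtain $z'$ by rounding the real part of $z$ away from zero to an integer. By part (a), and since $|z\pm x_j|\ge Y$,
\[
|z'\pm j|\le|z\pm x_j|+2b+1\le(1+3b/Y)|z\pm x_j|.
\]
Now $(1+3b/Y)^{2N+2}=e^{O_\theta(b)}$ and $|z'|\ge1$. So~\eqref{eq:D} gives
\[
|q(z)|\ge e^{-O_\theta(b)}\cdot\frac\Pi{(N!)^2},\qquad\Pi\coloneqq\prod_{j=-N}^N|z'-j|.
\]
On the two semicircles of $\Gamma$ we have $|\Re z'|\ge N+1$. There, $\Pi\ge(2N+1)!\ge4^N(N!)^2\ge e^{\pi Y}(N!)^2$.

On the two horizontal parts we have $|\Im z'|=Y$. The numbers $\Re z'-j$ are $2N+1$ distinct integers, and $\Pi$ is smallest when they are $-N,\ldots,N$. Hence
\[
\frac\Pi{(N!)^2}\ge Y\prod_{j=1}^N\left(1+\frac{Y^2}{j^2}\right)\ge\frac{\sinh(\pi Y)}\pi e^{-Y^2/N}\ge\frac17e^{(\pi-\theta)Y}.
\]
We have $(\pi-\theta)Y=(1-\theta/\pi)(1+\theta)M^2\ge(1+\theta/2)M^2$. The loss $O_\theta(b)+\ln7$ is at most $\theta M^2/4$ when $Y/b$ is large enough.
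\end{proof}

\section{Proof of Upper Bounds}\label{sec:upper}
\begin{theorem}\label{thm:upper}
For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds. Let $P$ and $Q$ be $\Delta$-separated mixtures in $\R^d$, and write $\mathcal E(M)\coloneqq\frac1{4k}e^{-M^2/2-M\sqrt d}$.
\begin{itemize}
\item[(a)] If their means are not $\eps$-close, then $\dTV(P,Q)\ge\mathcal E\big(\frac2\eps((1+\eta)\ln K+Cd)\big)$. Here $K=k$ for $d\ge2$, and $K=\min\{k,2+\eps/\Delta\}$ for $d=1$.
\item[(b)] If $\Delta>0$ and their sets of means are at Hausdorff distance more than $\eps$, then $\dTV(P,Q)\ge\mathcal E\big(\frac{Cd}\eps\ln(2+\eps/\Delta)\big)$.
\item[(c)] If $\Delta>0$ and their means are not $\eps$-close, then $\dTV(P,Q)\ge\frac1k\min\{1,\eps/\Delta\}\,e^{-C(d+d^2/\Delta^2)}$.
\end{itemize}
\end{theorem}

Let $\mu_j$ and $\nu_j$ denote the means of $P$ and $Q$. An entire function $F$ on $\CC^d$ \emph{has type $M$} if $|F(z)|=O(e^{M\|z\|_2})$. We write $\|F\|_\infty$ for the supremum of $|F|$ over $\R^d$.

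\begin{lemma}\label{lemma:test}
If $F$ has type $M$ and $\|F\|_\infty<\infty$, then
\[
\Big|\sum_jF(\mu_j)-\sum_jF(\nu_j)\Big|\le\frac{\|F\|_\infty}{2\mathcal E(M)}\,\dTV(P,Q).
\]
\end{lemma}
\begin{proof}
The Phragm\'en--Lindel\"of theorem, applied to $\zeta\mapsto F(x+\zeta y/\|y\|_2)$, gives $|F(x+iy)|\le\|F\|_\infty e^{M\|y\|_2}$. Let $Z,Z'$ be independent standard Gaussian vectors, and set $H(x)\coloneqq\E F(x+iZ')$. By Gaussian concentration of the norm,
\[
|H(x)|\le\|F\|_\infty\,\E e^{M\|Z'\|_2}\le\|F\|_\infty e^{M\sqrt d+M^2/2}.
\]
The law of $Z+iZ'$ is invariant under multiplication by $e^{i\alpha}$. So the mean value property gives $\E H(\mu+Z)=F(\mu)$. The left-hand side in the lemma is therefore $k|\E_PH-\E_QH|\le2k\|H\|_\infty\dTV(P,Q)$.
\end{proof}

For $B>0$, define the kernel
\[
\kappa(x)\coloneqq\cos^2\Big(B\sqrt{\|x\|_2^2-1}\Big)\left(\frac{\sin\|x\|_2}{\|x\|_2}\right)^{2d+6}.
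\]
It is an entire function of $\sum_ix_i^2$, and it has type $2B+2d+6$. On $\R^d$ we have $0\le\kappa\le e^{2B}$. Inside the unit ball the cosine becomes a hyperbolic cosine. Since $\sin^21>1/2$,
\begin{equation}\label{eq:kappa}
\kappa(x)\ge2^{-d-5}e^{2B(1-\|x\|_2^2)}\quad\text{if }\|x\|_2\le1,
\qquad
\kappa(x)\le\|x\|_2^{-2d-6}\quad\text{if }\|x\|_2\ge1.
\end{equation}
Let $W$ have density proportional to $\kappa$. We compare the tail of $\kappa$ with its integral over the ball of radius $r=\sqrt{\eta/(1+\eta)}$. For $t\ge1$, this gives
\[
\Pr[\|W\|_2\ge t]\le32(2/r)^de^{-2B/(1+\eta)}t^{-d-6}.
\]
So for any $\tau\in(0,1)$, we can choose $B$ such that
\begin{equation}\label{eq:tail}
\Pr[\|W\|_2\ge t]\le\tau t^{-d-6}\ \text{ for }t\ge1,\qquad\kappa\text{ has type }(1+\eta)\ln(1/\tau)+O_\eta(d).
\end{equation}

We also need a packing bound. Let $S$ be a $\Delta$-separated set whose points are all at distance at least $\rho$ from $x$. By comparing volumes, at most $2^{ld}(1+4\rho/\Delta)^d$ of these points lie within $2^{l+1}\rho$ of $x$. Summing over $l\ge0$ gives
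\begin{equation}\label{eq:packing}
\sum_{y\in S}(\|y-x\|_2/\rho)^{-d-6}\le2(1+4\rho/\Delta)^d.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a bounded measurable set $U$, the function $F(x)\coloneqq\Pr[x+\frac\eps2W\in U]$ takes values in $[0,1]$. It extends to an entire function of type $M_\tau\coloneqq\frac2\eps((1+\eta)\ln(1/\tau)+O_\eta(d))$. By Lemma~\ref{lemma:test}, we have $\dTV(P,Q)\ge\mathcal E(M_\tau)$ whenever
\[
\Sigma\coloneqq\sum_jF(\mu_j)-\sum_jF(\nu_j)\ge\frac12.
\]
Passing to the limit in the inequality of Lemma~\ref{lemma:test} extends this to unbounded $U$.

\paragraph{Part (a).} By Hall's theorem, there is $I\subseteq[k]$ such that at most $|I|-1$ of the $\nu_j$ lie within $\eps$ of $\{\mu_i:i\in I\}$. Let $U$ be the union of the closed balls of radius $\eps/2$ around these $\mu_i$. Then $F(\mu_i)\ge1-\tau$ for $i\in I$, and $F(\nu_j)\le\tau$ for all but at most $|I|-1$ indices $j$. So $\Sigma\ge1-2k\tau$, and we take $\tau=1/(4k)$.

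Now let $d=1$ and $\Delta>0$, and sort both lists. After possibly swapping $P$ and $Q$, some $i$ has $\nu_i>\mu_i+\eps$. Let $U=(-\infty,\mu_i+\eps/2]$. By~\eqref{eq:tail}, both $1-F(\mu_{i-l})$ and $F(\nu_{i+l})$ are at most $\tau(1+2l\Delta/\eps)^{-7}$ for $l\ge0$. Hence $\Sigma\ge i-(i-1)-2\tau(1+\eps/\Delta)$, and we may take $\tau=1/(4(2+\eps/\Delta))$.

\paragraph{Part (b).} Say that $\mu_1$ is at distance more than $\eps$ from every $\nu_j$. Let $U$ be the ball of radius $\eps/2$ around $\mu_1$. Then $F(\mu_1)\ge1-\tau$ and $F(\nu_j)\le\tau(\|\nu_j-\mu_1\|_2/\eps)^{-d-6}$. By~\eqref{eq:packing}, $\Sigma\ge1-\tau-2\tau(1+4\eps/\Delta)^d$. We take $\tau=(1+4\eps/\Delta)^{-d}/8$.

\paragraph{Part (c).} If the Hausdorff distance exceeds $\Delta/8$, then (b) gives the claim. Otherwise, separation lets us index the means so that $\|\mu_j-\nu_j\|_2\le\Delta/8$ for all $j$, with the maximum attained at $j=1$. Pass to the coordinates $x\mapsto4(x-\mu_1)/\Delta$. Then $\mu_1=0$, the separation is $4$, and $\rho\coloneqq\|\nu_1\|_2$ lies in $(4\eps/\Delta,1/2]$.

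Let $F(x)\coloneqq\langle x,\nu_1/\rho\rangle\kappa(x)$. This function has type $2B+2d+7$, and $\|F\|_\infty\le e^{2B}$. By~\eqref{eq:kappa},
\[
F(\nu_1)-F(\mu_1)\ge\rho\,2^{-d-5}e^{3B/2}.
\]
Differentiating the formula for $\kappa$ gives $\|\nabla F(x)\|_2\le O(B+d)\|x\|_2^{-2d-5}$ for $\|x\|_2\ge2$. For $j\ne1$, the segment from $\mu_j$ to $\nu_j$ has length at most $\rho$, and on it $\|x\|_2\ge\|\mu_j\|_2/2\ge2$. So~\eqref{eq:packing} gives
\[
\sum_{j\ne1}|F(\nu_j)-F(\mu_j)|\le\rho\cdot O(B+d)\sum_{j\ne1}(\|\mu_j\|_2/4)^{-d-6}\le\rho\cdot O(B+d)\cdot5^d.
\]
Take $B$ to be a large constant multiple of $d$. Then $\sum_j(F(\nu_j)-F(\mu_j))\ge\rho>\eps/\Delta$. In the original coordinates, $F$ has type $O(d/\Delta)$ and $\|F\|_\infty=e^{O(d)}$. The claim follows from Lemma~\ref{lemma:test} and $M\sqrt d\le M^2+d$.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:results}}\label{sec:final}
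The quantity $\delta$ is non-decreasing in $\Delta$ and in $\eps$. It is non-increasing in $d$, because appending zero coordinates to the means preserves all the relevant distances.

\begin{proof}[Proof of Theorem~\ref{thm:lower-informal}]
Take $\eta=1/10$ in Theorem~\ref{thm:lower}. Fix any constant $A\ge C$, and let $M=\sqrt{A\ln k}$. Choose $c_A\in(0,1]$ such that $x\ln(CA/x)\le\eta$ for all $x\in(0,c_A]$. For large $k$, the theorem applies in dimension $d'=\min\{d,\lfloor c_A\ln k\rfloor\}$. It gives separation $d'/(CM)=\Omega_A(d/\sqrt{\log k})\ge\Delta$ and error $\Omega_A(\sqrt{\log k})\ge\eps$. So $\delta\le k^{-A/2}$ for large $k$, and $A$ is arbitrary.
\end{proof}

\begin{remark}\label{remark:many}
Fix $\gamma\in(0,1)$. Apply Theorem~\ref{thm:lower-informal} with $k'=\lfloor k^\gamma\rfloor$ components in dimension $\min\{d,\lfloor\ln k'\rfloor\}$. Take $\lfloor k/k'\rfloor$ distant translates of the resulting pair, and fill up with common distant points. The TV distance is still $k^{-\omega(1)}$. Every bijection now moves at least one mean from each translate by more than $\eps$. So at least $\lfloor k^{1-\gamma}\rfloor$ means are misplaced.
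\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
We use Lemma~\ref{lemma:samples} in both directions. If $(\log k)/\eps=O(\sqrt{\log k})$, then $\delta\ge k^{-O(1)}$ by Theorem~\ref{thm:upper}(a). If $d/\Delta=O(\sqrt{\log k})$, the same bound follows from Theorem~\ref{thm:upper}(c), applied with separation $\min\{\Delta,\sqrt{\ln k}\}$. If the minimum is not $O(\sqrt{\log k})$, then Theorem~\ref{thm:lower-informal} applies with error $2\eps$ along a subsequence of values of $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
The upper bounds on $\ln(k/\delta)$ follow from Theorem~\ref{thm:upper}(a) and (c). Under the additional hypotheses, $d=o(\ln K)$, where $K=k$ for $d\ge2$. The frequency in Theorem~\ref{thm:upper}(a) is then $M=(2+2\eta+o(1))(\ln K)/\eps$, and $M^2=\omega(\log k)$. So $\ln(1/\delta)\le(1+o(1))M^2/2$, and we let $\eta\to0$.

We turn to the lower bounds. Every value of $M$ below is at most $(\log k)^{O(1)}$. For the $\Theta(\cdot)$ statements we take $\eta=1/10$. We may also assume there that $M^2\ge C\ln k$, since otherwise $\delta\le1$ suffices.

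\paragraph{Two or more dimensions.} Let $d'=\min\{d,\lfloor c\ln k/\ln\ln k\rfloor\}=\Omega(d)$ and $M=c'\min\{d/\Delta,(\ln k)/\eps\}$. For a small constant $c$, we have $(CM^2/d')^{d'}\le k^\eta$. For a small constant $c'$, the separation and the error in Theorem~\ref{thm:lower} are at least $\Delta$ and $\eps$. So $\ln(1/\delta)\ge M^2/2$.

Under the additional hypotheses, fix any $\eta$ and take $M=2(1-2\eta)(\ln k)/\eps$ in dimension $d$. Then $M^2=\omega(\log k)$, $(CM^2/d)^d=k^{o(1)}$ and $\Delta=o(d/M)$. Theorem~\ref{thm:lower} gives $\ln(1/\delta)\ge2(1-2\eta)^2\ln^2k/\eps^2$ for large $k$.

\paragraph{One dimension.} Suppose that $K$ exceeds a large constant depending on $\eta$. Take $n=\lceil K^{1-\eta}\rceil$ and $M=2(1-\eta)(\ln n)/\eps$. Then $CnM^2\le k$ for large $k$, and
\[
\frac1{CnM}\ge\frac\eps{2Cn\ln n}\ge\frac\eps{K-2}\ge\Delta.
\]
Theorem~\ref{thm:lower-line} gives $\ln(1/\delta)\ge2(1-\eta)^4\ln^2K/\eps^2$. This proves both statements in this case.

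If $K$ is below that constant, take $n=\lceil C\rceil$ and $M=1/(2Cn\eps)$. The separation in Theorem~\ref{thm:lower-line} is then $2\eps\ge\Delta$, and the error exceeds $\eps$. So $\ln(1/\delta)=\Omega(1/\eps^2)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:testing}]
Run the estimator from Lemma~\ref{lemma:samples}, with $\gamma$ equal to one third of the bound in Theorem~\ref{thm:upper}(b) at accuracy $\eps/5$. This takes the stated number of samples, and it returns a set within Hausdorff distance $\eps/5$ of the means. To solve the testing problem, accept if and only if this set has a point within $3\eps/4$ of $\mu^*$.
\end{proof}

\end{document}
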